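# FedDD Revisited: A Short Proof of the Convergence Bound and the Mask Assumption It Needs

Claude

*Autonomous unpublished manuscript*

**Abstract.** FedDD saves communication in federated learning by letting each client exchange only part of its model. Its convergence theorem, due to Feng *et al.*, rests on a bound on the mask-induced error. That bound is stated for the local models, but the proof also applies it to other vectors. We settle both readings. If the bound is assumed for all vectors, the theorem has a proof of a few lines, because the assumption then excludes all dropout. If it is assumed only for the local models, the theorem is false, already for two quadratic losses. Our main result weakens the first reading to a condition that admits real dropout. Under it we prove the original inequality, with its constants, for every broadcast period and the whole range of learning rates. The proof consists of one scalar recursion and one descent step. We also give a bound that is valid under the literal assumption.

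**Index Terms.** Federated learning, parameter dropout, convergence analysis, masked aggregation.

## 1 Introduction

In Federated Learning (FL), clients train a common model by repeatedly exchanging parameters with a server, and the slowest links set the pace. Feng *et al.* [1] proposed Federated learning with Differential parameter Dropout (FedDD) to reduce this cost. Each client uploads and downloads only the coordinates selected by a mask, and the whole model is broadcast once every $h$ rounds.

The main theorem on FedDD [1, Theorem 2] bounds the average squared gradient by an $O(1/T)$ term and a residual that vanishes with a mask-error parameter $\epsilon$. Its proof, the only one we know of, uses two virtual sequences and four lemmas. It applies the mask assumption to vectors for which it was not stated, and it discards inner products that need not have mean zero.

This raises two questions: 1) Under which assumption on the masks is the bound true? 2) How briefly can it then be proved? Our contributions are the following.

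- We prove the full theorem in a few lines when its mask assumption is read as a property of the masks, valid for all inputs (Theorem 1). The proof also shows that this reading is degenerate.

- We prove the same inequality, slightly sharpened, under a weaker condition that allows most coordinates to be dropped (Theorem 2). The proof uses no virtual sequence and no lemma of [1].

- We show that **the theorem is false when its assumption is read literally** (Theorem 4), so no proof of that version can be given. Theorem 3 provides a valid bound in its place.

Sections 2 and 3 fix the notation and describe the iteration. Section 4 contains the convergence results, and Section 5 the counterexamples. Earlier work is discussed in Section 6, and Section 7 concludes. Theorems 2 and 3 are proved in the appendices.

## 2 Preliminaries and Motivation

As in the analysis of [1], the $N$ clients hold equally many samples and compute exact gradients. The objective is
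$$F(W)=\frac1N\sum_{n=1}^N F_n(W),\qquad W\in\mathbb R^p,$$
with minimizer $W^*$. The initial model $W^0$ is deterministic. For the global models $W^t$ we write
$$G^t=\nabla F(W^t),\qquad \Gamma_T=\frac1T\sum_{t=0}^{T-1}\mathbb E\|G^t\|^2,\qquad \Delta=F(W^0)-F(W^*).$$

For a family $X=(X_1,\dots,X_N)$ of random vectors, put
$$\bar X=\frac1N\sum_n X_n,\qquad \|X\|_*^2=\frac1N\sum_n\mathbb E\|X_n\|^2 .$$
A single random vector $Z$ is identified with the family $(Z,\dots,Z)$. Averaging is the orthogonal projection onto such families, so
$$\|\bar X\|_*\le\|X\|_*,\qquad \|X-\bar X\|_*\le\|X-Z\|_*. \tag{1}$$

Without dropout, FedDD is gradient descent on $F$. Dropout adds two errors: the server's aggregate differs from the true average, and the local models lag behind the server's. Our proof is short because one quantity controls both.

## 3 Overview of the FedDD Iteration

Initially $W_n^1=W^0$. Round $t\ge1$ has three steps.

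**Step 1. Local training.** Client $n$ computes $Y_n^t=W_n^t-\eta\nabla F_n(W_n^t)$. This vector is called $\hat W_n^t$ in [1].

**Step 2. Masked aggregation.** Client $n$ uploads the coordinates selected by $M_n^t\in\{0,1\}^p$. With entrywise product and division, the server forms
$$W^t=\mathcal A_t(Y^t),\qquad \mathcal A_t(X)=\frac{\sum_n M_n^t\odot X_n}{\sum_n M_n^t}.$$
For this to be defined, every coordinate must be uploaded by some client.

**Step 3. Download.** If $h\mid t$, then $W_n^{t+1}=W^t$. Otherwise
$$W_n^{t+1}=M_n^t\odot W^t+(\mathbf 1-M_n^t)\odot Y_n^t.$$

The masks may be random and may depend on the past. Let $\mathcal F_t$ be generated by the masks of the first $t$ rounds. Then $W^t$, $W_n^{t+1}$ and $Y_n^{t+1}$ are $\mathcal F_t$-measurable.

Define the aggregation error, the dropped residual and the lag by
$$\xi^t=W^t-\bar Y^t,\qquad Q_n^t=(\mathbf 1-M_n^t)\odot(Y_n^t-W^t),\qquad d_n^t=W_n^{t+1}-W^t .$$
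Step 2 says that $\sum_n M_n^t\odot(Y_n^t-W^t)=0$. Together with Step 3, this expresses both errors through $Q^t$:
$$\xi^t=-\bar Q^t,\qquad d^t=\begin{cases}0,&h\mid t,\\ Q^t,&h\nmid t.\end{cases} \tag{2}$$

## 4 Convergence Analysis

### 4.1 The Original Statement

The assumptions of [1] are as follows.

**Assumption 1.** Each $F_n$ is $L$-smooth: its gradient is $L$-Lipschitz, and hence
$$F_n(V)\le F_n(W)+\langle\nabla F_n(W),V-W\rangle+\tfrac L2\|V-W\|^2.$$

In [1] this inequality is displayed in the assumption, and the Lipschitz form is used in the proof. Theorem 1 below needs only the inequality.

**Assumption 2.** For all $n$ and $W$, $\|\nabla F_n(W)-\nabla F(W)\|\le\sigma_n$. We put $\sigma^2=\frac1N\sum_n\sigma_n^2$.

**Assumption 3.** In every round,
$$\mathbb E\|\mathcal A_t(X)-\bar X\|^2\le\epsilon\,\mathbb E\|\bar X\|^2. \tag{3}$$

The *literal form* of Assumption 3 requires (3) for $X=Y^t$. This is the statement in [1], after taking the expectation of its right side. The proofs of Lemmas 1 and 2 in [1] also apply (3), with the same masks, to gradients and to differences of models. They thus treat it as a property of the operator $\mathcal A_t$. The *uniform form* accordingly requires (3) for every fixed family $X$.

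Throughout, $\eta>0$ and
$$a=\eta L,\qquad \kappa=3+2\epsilon+2(1+\epsilon)a^2,$$
$$c_0=2\eta-L(1+\epsilon)\eta^2,\qquad c=c_0-4(1+\epsilon)\epsilon\eta^2 .$$
The learning-rate condition of [1], namely $\eta<2/(L+L\epsilon+4(\epsilon+1)\epsilon)$, says that $c>0$. For $T=Kh$, the conclusion of [1, Theorem 2] is
$$\Gamma_T\le\frac{2\Delta}{Tc}+\frac{L\epsilon\eta^2\sigma^2\,\bigl(1+(h-1)\kappa\bigr)}{hc}. \tag{4}$$

**Theorem 1.** *Under Assumptions 1 and 2 and the uniform form of Assumption 3, inequality (4) holds whenever $c>0$.*

***Proof.*** Fix a round $t$ and a client $j$. Take $X_j=(1-\frac1N)\mathbf 1$ and $X_n=-\frac1N\mathbf 1$ for $n\ne j$. Since $\bar X=0$, (3) gives, almost surely,
$$0=\mathcal A_t(X)=\frac{M_j^t}{\sum_nM_n^t}-\frac{\mathbf 1}{N}.$$
So no entry of $M_j^t$ vanishes. All masks are therefore full, and $W^{t+1}=W^t-\eta G^t$. Smoothness gives
$$F(W^{t+1})\le F(W^t)-\tfrac12(2\eta-L\eta^2)\|G^t\|^2\le F(W^t)-\tfrac c2\|G^t\|^2.$$
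Summing over $t<T$ yields $\Gamma_T\le2\Delta/(Tc)$. ∎

### 4.2 The Same Bound with Real Dropout

The uniform form forces $Q^t=0$. We relax it by asking only that the aggregation be unbiased and that $Q^t$ be smaller than the spread of the local models.

**Assumption 4.** Let $\mu=\min\{\epsilon,\sqrt\epsilon\}$ and $\rho=\mu/(2+\mu)$. In every round,

(i) $\mathbb E[\xi^t\mid\mathcal F_{t-1}]=0$;

(ii) $\|Q^t\|_*\le\rho\,\|Y^t-\bar Y^t\|_*$.

Every ratio $\rho\in[0,1)$ is covered, by taking $\mu=2\rho/(1-\rho)$ and $\epsilon=\max\{\mu,\mu^2\}$. Note that $\epsilon$ now measures the error against the spread of the local models, and no longer against the norm of their mean.

**Theorem 2.** *Suppose that Assumptions 1, 2 and 4 hold and that $\eta<2/(L+L\epsilon)$. Then for all $h,K\ge1$ and $T=Kh$,*
$$\Gamma_T\le\frac{2\Delta}{Tc_0}+\frac{L\epsilon\eta^2\sigma^2\,\bigl(1+(h-1)\kappa\bigr)}{hc_0}. \tag{5}$$
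*In particular, (4) holds whenever $c>0$.*

The proof is in Appendix A. For fixed $\epsilon$ and $\eta$ of order $T^{-1/2}$, the theorem gives $\Gamma_T=O(T^{-1/2})$ uniformly in $h$.

Assumption 4 allows dropout rates up to nearly $1-1/\sqrt N$.

**Proposition 1.** *Let $\sqrt N<m<N$. Suppose that in each round with dropout, given the past, the set of clients uploading any given coordinate is a uniformly random $m$-subset. Then Assumption 4 holds with*
$$\rho^2=\frac{(N-m)(m+1)}{m(N-1)}<1.$$

***Proof.*** Rounds without dropout have $Q^t=0$. In any other round, condition on the past and fix a coordinate. List the values of $Y_n^t-\bar Y^t$ in that coordinate as $z_1,\dots,z_N$, with the uploaders first and each group in random order. This is a uniformly random ordering.

If $v$ is the mean square of the values, then $\mathbb Ez_i=0$, $\mathbb Ez_i^2=v$, and $\mathbb Ez_iz_j=-v/(N-1)$ for $i\ne j$. The first identity gives (i). The coordinate contributes
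$$\frac{N-m}{N}\,\mathbb E\Bigl(z_N-\frac1m\sum_{i\le m}z_i\Bigr)^2=\frac{N-m}{N-1}\Bigl(1+\frac1m\Bigr)v=\rho^2v$$
to the mean square of $Q^t$. Summing over coordinates and averaging over the past gives (ii). Finally, $\rho<1$ is equivalent to $m^2>N$. ∎

For example, fix $N$ masks that cover each coordinate $m$ times, and deal them to the clients by a fresh random permutation in each round, as in [2].

### 4.3 A Bound under the Literal Assumption

The importance-based selection rule of [1] is deterministic and generally violates Assumption 4(i). Theorem 2 does not cover it, and Section 5 shows that (4) can fail for it. The following bound holds for every selection rule.

**Theorem 3.** *Suppose that Assumptions 1 and 2 and the literal form of Assumption 3 hold, and that $a=\eta L<2$. Put $B=\max_{1\le t\le T}\|\bar Y^t\|_*$. Then*
$$\Gamma_T\le\frac{4\Delta}{(2-a)\eta T}+\frac4{(2-a)^2}\left(\frac{4\sqrt\epsilon\,B}{\eta}+\sigma\bigl((1+a)^{h-1}-1\bigr)\right)^2. \tag{6}$$

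The proof is in Appendix B. Unlike (4), this bound depends on the size of the models, and it contains a drift term that survives at $\epsilon=0$. The next section shows that neither term can be omitted.

## 5 Evaluation on Explicit Instances

**Theorem 4.** *Assumptions 1 and 2 and the literal form of Assumption 3 do not imply (4). More precisely, they hold in each of the following instances, in which $\Delta=0$.*

*(a) For every $h\ge1$, $\eta\in(0,1]$ and $\epsilon>0$, there is an instance with two quadratic losses, $L=1$ and $\sigma^2=3$, on which FedDD satisfies*
$$\liminf_{K\to\infty}\Gamma_{Kh}\ge\frac1{3h^2}.$$
*The dropout rates are those allocated by FedDD, and the selection rule is arbitrary.*

*(b) For every $h\ge2$ and $\eta\in(0,1)$, there are three convex losses with $L=2$, and masks with $\epsilon=0$, such that $\Gamma_T>0$ for all $T\ge h+3$.*

In (a), we have $c>0$ as soon as $\epsilon\le0.1$. The right side of (4) is independent of $T$ and tends to zero with $\epsilon$. For example, when $h=1$, $\eta=1/2$ and $\epsilon=0.01$, inequality (4) asserts $\Gamma_T<0.011$, whereas the lower limit is at least $1/3$. In (b), we have $c>0$ and the right side of (4) is zero.

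### 5.1 Biased Aggregation

***Proof of (a).*** Let the model be one layer of three scalar units. Put $r=1+\epsilon^{-1/2}$ and
$$F_1(W)=\tfrac12\|W-(r+1)\mathbf 1\|^2,\qquad F_2(W)=\tfrac12\|W-(r-1)\mathbf 1\|^2.$$
Start at $W^0=W^*=r\mathbf 1$. Then $L=1$, $\sigma^2=3$ and $G^t=W^t-r\mathbf 1$.

Give the clients equal computing times, and give client 2 half the data rates of client 1. In the allocation problem of [1, Section 4.1], take upload budget $5/6$, maximal dropout rate $0.8$ and penalty factor zero. The problem is then to minimize $\max\{1-D_1,\,2(1-D_2)\}$ over dropout rates $D_1,D_2\ge0$ with $D_1+D_2=1/3$. Its unique solution is $(0,1/3)$.

FedDD uses full masks in round 1. In each later round, client 1 therefore uploads everything and client 2 drops one coordinate. It will not matter which one.

Every update is a coordinatewise convex combination of points of $[r-1,r+1]^3$, so all models stay in this cube. By induction, the entrywise inequalities
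$$W_1^t\ge W_2^t,\qquad Y_1^t-Y_2^t=(1-\eta)(W_1^t-W_2^t)+2\eta\mathbf 1\ge2\eta\mathbf 1$$
hold in every round, since a download either keeps a difference or sets it to zero.

We have $\xi^1=0$. For $t\ge2$, the vector $\xi^t$ equals $(Y_1^t-Y_2^t)/2$ in the dropped coordinate and vanishes elsewhere. Its one nonzero entry thus lies in $[\eta,1]$. The literal assumption follows:
$$\|\xi^t\|^2\le1=\epsilon(r-1)^2\le\epsilon\|\bar Y^t\|^2 .$$

Let $u^t=\frac12(W_1^{t+1}+W_2^{t+1})-r\mathbf 1$, so that $u^0=G^0=0$. For $t\ge1$, Step 1 and (2) give
$$G^t=(1-\eta)u^{t-1}+\xi^t,\qquad u^t=(1-\eta)u^{t-1}+1_{\{h\mid t\}}\,\xi^t .$$
Hence $G^t\ge u^t$ entrywise. Summing the second recursion gives
$$\eta\sum_{t<T}u^t=\sum_{k=1}^K\xi^{kh}-u^T.$$
Since $\langle\mathbf 1,u^T\rangle\le3$, the Cauchy–Schwarz inequality yields
$$\sqrt{3\Gamma_T}\ \ge\ \frac1T\sum_{t<T}\mathbb E\langle\mathbf 1,G^t\rangle\ \ge\ \frac{K-1-3/\eta}{Kh}\ \longrightarrow\ \frac1h .\qquad∎$$

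When $h=1$, we have $Y_1^t-Y_2^t=2\eta\mathbf 1$ exactly. This has two consequences.

- Assumption 4(ii) holds with $\rho^2=2/3$ for every $\eta$. The corresponding right side of (5) tends to zero with $\eta$, while the lower limit of $\Gamma_T$ remains at least $1/3$. So condition (i) cannot be removed from Theorem 2.

- The literal assumption also holds with the smaller parameter $\epsilon'=\eta^2/(3(r-1)^2)$. For $r\ge3$ we have $\epsilon'B^2/\eta^2\le4$. So the residual in (6) is attained here up to a constant factor.

### 5.2 Drift without Aggregation Error

***Proof of (b).*** Let $p=1$, index the clients by $0,+,-$, and take
$$F_0(w)=\tfrac12w^2,\qquad F_\pm(w)=\tfrac12w^2\pm(w-\cos w),\qquad W^0=W^*=0 .$$
All second derivatives lie in $[0,2]$, and Assumption 2 holds with $\sigma_n=2$. Use full masks except in round $h+1$, when only client 0 uploads.

Then $W^t=0$ for $t\le h$, and $Y^{h+1}=(0,-\eta,\eta)$. Hence $W^{h+1}=0=\bar Y^{h+1}$. So $\xi^t=0$ in every round, and the literal assumption holds with $\epsilon=0$.

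Since $h\nmid h+1$, clients $\pm$ keep their models $\mp\eta$. The next round gives
$$G^{h+2}=W^{h+2}=-\tfrac\eta3\bigl(F_+'(-\eta)+F_-'(\eta)\bigr)=\tfrac23\eta\sin\eta\ne0 .\qquad∎$$

This instance satisfies Assumption 4(i), so condition (ii) cannot be removed either.

It also refutes an intermediate reading, in which (3) is assumed only for $Y^t$ and the other families that occur in the proof of [1]. In round $h+1$ those families are $\nabla F_n(W^h)$, $W^h-Y_n^h$ and $(W^h-Y_n^h)\odot M_n^h$. Each has the form $(0,x,-x)$ and is aggregated without error.

## 6 Related Work

### 6.1 Partial Averaging and Gossip

The closest analysis is that of Xiang *et al.* [3]. They observed that returning the aggregate only to the clients who uploaded is a gossip step that preserves the mean. Identity (2) is a coordinatewise form of their observation. Their convergence theorem concerns the mean of the client models, without full broadcasts. They also exhibited the bias of unequal participation on quadratic losses, following Wang *et al.* [4]. Theorem 4(a) adapts that example and translates it away from the origin to make $\epsilon$ small.

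Yu *et al.* [5] studied blockwise averaging under packet loss, and Chen *et al.* [6] studied gossip with periodic global averaging. Assumption 4(ii) is an analogue of the expected consensus condition of Koloskova *et al.* [7]. Pairing a drift recursion with a descent inequality is standard in this literature.

### 6.2 Descent with Inexact Gradients

Telescoping a descent inequality under mean-zero noise is the argument of Ghadimi and Lan [8]. Comparing a gradient with its value at a point chosen before the noise, as in (12) below, is familiar from the perturbed iterate analysis of Mania *et al.* [9]. The last step in the proof of Theorem 3 is the usual treatment of biased gradients; see Ajalloeian and Stich [10].

### 6.3 Mask Errors Relative to the Model Norm

Zhou *et al.* [11] and Wu *et al.* [12] bounded masking errors by a multiple of the model norm. Their residuals depend on the norms of the iterates, as (6) does. Deng *et al.* [13] pointed out that such bounds can be vacuous when these norms are large. Shulgin and Richtárik [14] questioned related norm conditions and found a residual error for subnetwork training on quadratics. We know of no earlier counterexample to [1, Theorem 2] and no earlier correction of it.

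## 7 Conclusion

The FedDD bound is immediate under the uniform form of its mask assumption and false under the literal form. For unbiased masks with a contracting dropped residual, it holds with its original constants and has a short proof. These results concern the convergence guarantee and do not address the experiments of [1]. A natural next step is to design an importance-based selection rule, with unequal dropout rates, that satisfies Assumption 4.

## Appendix A: Proof of Theorem 2

Put $b_n^t=\nabla F_n(W^t+d_n^t)-\nabla F_n(W^t)$, so that $\|b_n^t\|\le L\|d_n^t\|$. Step 1 reads
$$Y_n^{t+1}=W^t-\eta\nabla F_n(W^t)+d_n^t-\eta b_n^t. \tag{7}$$
Averaging over $n$ and adding $\xi^{t+1}$ gives
$$W^{t+1}=W^t-\eta G^t+e^t,\qquad e^t=\bar d^t-\eta\bar b^t+\xi^{t+1}. \tag{8}$$
By smoothness, for arbitrary masks,
$$F(W^{t+1})-F(W^t)\le-\frac{\eta(2-a)}2\|G^t\|^2+(1-a)\langle G^t,e^t\rangle+\frac L2\|e^t\|^2. \tag{9}$$

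**The recursion.** Let $R=\mu\eta\sigma$. We claim that for all $t\ge0$,
$$\|d^t\|_*\le R,\qquad\|\xi^{t+1}\|_*\le R. \tag{10}$$
The learning-rate condition gives $a\mu\le2\sqrt\epsilon/(1+\epsilon)\le1$. Suppose $\|d^t\|_*\le R$, which is true for $t=0$. By Assumption 4(ii), (1), (7) and Assumption 2,
$$\|Q^{t+1}\|_*\le\rho\,\|Y^{t+1}-(W^t-\eta G^t)\|_*\le\rho\bigl(\eta\sigma+(1+a)R\bigr)\le\rho(2+\mu)\eta\sigma=R .$$
By (1) and (2), this bounds both $\xi^{t+1}$ and $d^{t+1}$. The claim follows by induction.

**The descent step.** By Assumption 4(i), $\xi^{t+1}$ is orthogonal in expectation to every $\mathcal F_t$-measurable vector.

If $h\mid t$, then $e^t=\xi^{t+1}$. So (9), (10) and $\mu^2\le\epsilon$ give
$$\mathbb EF(W^{t+1})-\mathbb EF(W^t)\le-\frac{c_0}2\,\mathbb E\|G^t\|^2+\frac{L\epsilon\eta^2\sigma^2}2. \tag{11}$$

If $h\nmid t$, then $\bar d^t=-\xi^t$. Since $\bar Y^t=W^t-\xi^t$ is $\mathcal F_{t-1}$-measurable,
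$$|\mathbb E\langle G^t,\bar d^t\rangle|=|\mathbb E\langle\nabla F(W^t)-\nabla F(\bar Y^t),\xi^t\rangle|\le LR^2. \tag{12}$$
Also, by (10), $\mu\le\epsilon$ and orthogonality,
$$|\mathbb E\langle G^t,\eta\bar b^t\rangle|\le L\epsilon\eta^2\sigma\|G^t\|_*\le\frac{L\epsilon\eta^2}2\bigl(\mathbb E\|G^t\|^2+\sigma^2\bigr),$$
$$\mathbb E\|e^t\|^2\le\bigl((1+a)^2+1\bigr)R^2 .$$
Insert these three bounds in (9), using $|1-a|\le1$ for the term with $\bar b^t$:
$$\mathbb EF(W^{t+1})-\mathbb EF(W^t)\le-\frac{c_0}2\,\mathbb E\|G^t\|^2+\frac{L\eta^2\sigma^2}2\Bigl[\epsilon+\mu^2\bigl(2|1-a|+(1+a)^2+1\bigr)\Bigr]. \tag{13}$$
Now
$$2|1-a|+(1+a)^2+1=a^2+4\max\{1,a\}\le2(2+a^2),\qquad 2\mu^2\le\epsilon+\epsilon^2.$$
The square bracket is therefore at most $\epsilon+\epsilon(1+\epsilon)(2+a^2)\le\epsilon\kappa$.

Among $t=0,\dots,T-1$, inequality (11) applies $K$ times and (13) applies $K(h-1)$ times. Adding them and using $F(W^T)\ge F(W^*)$ gives
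$$\frac{c_0}2\,T\,\Gamma_T\le\Delta+\frac{L\epsilon\eta^2\sigma^2}2\,K\bigl(1+(h-1)\kappa\bigr).$$
This is (5). Since $c\le c_0$, it implies (4) whenever $c>0$. ∎

## Appendix B: Proof of Theorem 3

The local models $W_n^{t+1}$ have mean $Z=W^t+\bar d^t$ and spread $s_t=\|d^t-\bar d^t\|_*$. A full broadcast sets the spread to zero. A sparse download replaces, in each coordinate, the uploaders' values by their average. This preserves the mean and does not increase the sum of squares, so it does not increase the spread.

Hence, by (1) and Assumptions 1 and 2,
$$s_{t+1}\le\|Y^{t+1}-(Z-\eta\nabla F(Z))\|_*\le(1+a)s_t+\eta\sigma .$$
Since $s_t=0$ whenever $h\mid t$, it follows that
$$a s_t\le\eta\sigma\bigl((1+a)^{h-1}-1\bigr)\quad\text{for all }t.$$

For $t<T$, the literal assumption and (2) bound both $\|\xi^{t+1}\|_*$ and $\|\bar d^t\|_*$ by $\sqrt\epsilon B$. Moreover, $\|\eta\bar b^t\|_*\le a(\|\bar d^t\|_*+s_t)$. So (8) gives
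$$\|e^t\|_*\le(2+a)\sqrt\epsilon B+as_t\le4\sqrt\epsilon B+\eta\sigma\bigl((1+a)^{h-1}-1\bigr). \tag{14}$$

Put $\gamma=\eta(2-a)$. Young's inequality gives
$$(1-a)\langle G^t,e^t\rangle\le\frac\gamma4\|G^t\|^2+\frac{(1-a)^2}\gamma\|e^t\|^2.$$
Since $(1-a)^2+L\gamma=1$, inequality (9) implies
$$F(W^{t+1})-F(W^t)\le-\frac\gamma4\|G^t\|^2+\frac1\gamma\|e^t\|^2 .$$
Taking expectations, summing over $t<T$ and inserting (14) proves (6). ∎
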